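# Upper Bounds for Boosting with Almost All Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boosting algorithm collects columns of a game matrix, and the gap measures how far the best $t$ columns fall short of the value of the whole matrix. With $n$ rows the gap is zero at $t=n$, yet the known upper bounds level off at order $1/\sqrt n$. We ask how fast the gap closes. For entries in $[-1,1]$ we prove the bound $O(\sqrt{\ln(n/t)/t})$ for all $t\le n$, which is $O(\sqrt s/n)$ at $t=n-s\ge n/2$. The same bound holds when $n-1$ rows are played together with their negations, and in this doubled game it is optimal for $\log_2 n\le t\le n$. In particular, for $t\ge n/2$, Hadamard matrices give the largest doubled gap up to an absolute constant. A few extra rows change the answer: with $n$ columns, $n+k$ rows, $s\le n/8$ and $k\ge s\ln^2 n$, the largest gap at $t=n-s$ is $\Theta(\min\{s,\sqrt{s\ln(k/s)}\}/n)$.

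## 1. The last columns of the boosting game

In the game view of boosting (Freund and Schapire, 1997), the rows of a matrix $\mathbf U$ are the examples and its columns are the available hypotheses. All game matrices in this paper have entries in $[-1,1]$. A weight vector $\mathbf w$ in the probability simplex gives example $r$ the margin $[\mathbf U\mathbf w]_r$. Following Nie, Warmuth, Vishwanathan and Zhang (2013), let

$$\mathrm{val}(\mathbf U)=\max_{\mathbf w}\min_r\,[\mathbf U\mathbf w]_r,\qquad \mathrm{gap}_t(\mathbf U)=\mathrm{val}(\mathbf U)-\max_{\mathbf U_t}\mathrm{val}(\mathbf U_t),$$

where $\mathbf U_t$ ranges over the sub-matrices with $t$ columns. The *doubled game* also contains the negation of each row. Its value is $\mathrm{val}_D(\mathbf U)=-\min_{\mathbf w}\|\mathbf U\mathbf w\|_\infty$, and we write $\mathrm{gap}^D_t$ for its gap.

Let $\hat{\mathbf H}$ be a normalized Hadamard matrix of order $n$ without its row of ones. Then $\hat{\mathbf H}\mathbf 1=\mathbf 0$ and $\|\hat{\mathbf H}\mathbf w\|_2^2=n\|\mathbf w\|_2^2-1$. From this Nie et al. obtain

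$$\mathrm{gap}^D_t(\hat{\mathbf H})\ \ge\ \sqrt{\frac{n-t}{(n-1)\,t}}.\tag{1}$$

They conjecture that no $(n-1)\times n$ sign matrix of doubled value zero has a larger gap. For general $n=2^j$ they verify this when $t\ge n-2$.

Later work concerns the opposite end of the range. Grønlund, Larsen and Mathiasen (2019) proved the upper bound $O(\sqrt{\ln(2+n/t)/t})$ for $n$ rows. Extending Klein and Young (1999), they matched it for $t$ between $\log_2 n$ and a small fraction of $n$. Reis and Rothvoss (2022) treat other norms. These results determine the number of hypotheses up to a constant factor, so they do not show how the gap descends from order $1/\sqrt n$ at $t=n/2$ to zero at $t=n$. Finer dimension-dependent bounds are known for the Euclidean norm (e.g. Tinarrage, 2026), but they control the typical margin and not the smallest one.

We ask what the last $s$ columns are worth. By (1) they can be worth $\sqrt s/n$. Deleting the $s$ lightest of $n$ columns loses at most $2s/n$. Partial coloring (Spencer, 1985; Lovett and Meka, 2015), applied to the $O(s)$ lightest columns, improves this to $O(\sqrt{s\ln(n/s)}/n)$.

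We show that the logarithm can be removed by adjusting the weights of *all* columns. Hence the extremality conjecture of Nie et al. holds up to an absolute constant for $t\ge n/2$. We also show that the logarithm returns once a small number of rows is added.

## 2. Upper bounds with Lewis weights

Potential functions are a standard tool for partial coloring (e.g. Pesenti and Vladu, 2023). Like Reis and Song (2026), we optimize a potential and apply a second derivative test. Repairing a few large values by a small global perturbation is an idea from the coefficient problem in harmonic analysis (de Leeuw, Kahane and Katznelson, 1977). Our additional step is to weight the rows so that such a repair is cheap for every nearly square matrix. The weights are those of Lewis (1978), and we include their short construction.

**Lemma 1 (Lewis)** *Let $V\subseteq\mathbb R^M$ be a subspace of codimension $N\ge1$. There are weights $\nu_r\ge0$ and unit vectors $\boldsymbol\phi_r\in\mathbb R^N$ such that*

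$$\sum_r\nu_r=N,\qquad \sum_r\nu_r\boldsymbol\phi_r\boldsymbol\phi_r^\top=\mathbf I,\qquad V=\Big\{\mathbf z:\sum_r\nu_rz_r\boldsymbol\phi_r=\mathbf 0\Big\}.$$

**Proof** Write $V$ as the kernel of an $N\times M$ matrix of rank $N$ with columns $\mathbf b_r$. Maximize $|\det\mathbf P|$ over the compact set of $N\times N$ matrices with $\sum_r\|\mathbf P\mathbf b_r\|_2\le N$, and write $\mathbf P\mathbf b_r=\nu_r\boldsymbol\phi_r$. The maximizer is invertible and meets the constraint with equality, which gives the first and third claims. By scaling, $\mathbf X=\mathbf I$ maximizes $\ln|\det\mathbf X|-N\ln\sum_r\nu_r\|\mathbf X\boldsymbol\phi_r\|_2$. The gradient there is $\mathbf I-\sum_r\nu_r\boldsymbol\phi_r\boldsymbol\phi_r^\top$, and it must vanish. ■

The bound in the next lemma depends on the dimensions only through the excess of rows over columns.

**Lemma 2** *Let $\mathbf A$ have entries in $[-1,1]$, $m$ columns and at most $m+k$ rows, where $k\ge0$. Let $\mathbf w\in\mathbb R^m$ be nonnegative, with $w_j\le1$ on a set $S$ of $4s$ coordinates, $s\ge1$. Then there is an $\mathbf x$ such that $\sum_jx_j=0$, $|x_j|\le w_j$ for all $j$, $x_j=-w_j$ for at least $s$ coordinates, and*

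$$\|\mathbf A\mathbf x\|_\infty\ \le\ \Delta:=\sqrt{80\,s\ln(16+4k/s)}.$$

**Proof** Add zero rows until there are exactly $m+k$. The conditions on $\mathbf x$ that do not involve $\mathbf A$ define a compact set. So by perturbing $\mathbf A$ and passing to a limit, we may assume that $\mathbf A$ has rank $m$. The subspace

$$V=\{\mathbf A\mathbf v:\mathbf v_S=\mathbf 0\}$$

then has codimension $N=4s+k$. Take $\nu_r$ and $\boldsymbol\phi_r$ from Lemma 1.

*The potential.* Put $\beta=\Delta/(40s)$, so that $\beta\Delta=2\ln(4N/s)$. Let $\mathbf x$ maximize

$$G(\mathbf x)=5\beta^2\|\mathbf x_S\|_2^2-\ln Z(\mathbf x),\qquad Z(\mathbf x)=\frac1N\sum_r\nu_r\cosh(\beta[\mathbf A\mathbf x]_r),$$

over the polytope given by $\sum_jx_j=0$, $|x_j|\le w_j$ and $\|\mathbf A\mathbf x\|_\infty\le\Delta$. Write $Z=Z(\mathbf x)$, and let

$$T=\{j:|x_j|=w_j\},\qquad R=\{r:|[\mathbf A\mathbf x]_r|=\Delta\}$$

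be the tight columns and rows. If $|T|\ge2s$, then $\mathbf x$ or $-\mathbf x$ is the required vector. Assume therefore that $|T|<2s$.

Since $G(\mathbf x)\ge G(\mathbf 0)=0$, we have $\ln Z\le20\beta^2s=\beta\Delta/2$. Thus the tight rows have small total weight:

$$\sum_{r\in R}\nu_r\ \le\ \frac{NZ}{\cosh(\beta\Delta)}\ <\ 2Ne^{-\beta\Delta/2}=\frac s2.\tag{2}$$

Define the distribution $p_r=\nu_r\cosh(\beta[\mathbf A\mathbf x]_r)/(NZ)$ and the number $\theta=\cosh(\beta\Delta)/(NZ)$. Then

$$p_r\le\theta\nu_r\ \text{ for all } r,\qquad p_r=\theta\nu_r\ \text{ for } r\in R.\tag{3}$$

Call a direction $\mathbf y$ *free* if $\sum_jy_j=0$, $\mathbf y_T=\mathbf 0$ and $[\mathbf A\mathbf y]_R=\mathbf 0$. We can move from $\mathbf x$ both ways along a free direction, so the second derivative of $G$ along it is at most zero. The second derivative of $\ln Z$ along $\mathbf y$ is at most $\beta^2\sum_rp_r[\mathbf A\mathbf y]_r^2$. Hence every free $\mathbf y$ satisfies

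$$10\,\|\mathbf y_S\|_2^2\ \le\ \sum_rp_r[\mathbf A\mathbf y]_r^2.\tag{4}$$

We construct a free direction that violates (4).

*A direction on $S$.* For $\mathbf g\in\mathbb R^m$ supported on $S$, put

$$\mathbf a=\mathbf A\mathbf g,\qquad \mathbf b=\sum_{r\in R}\nu_ra_r\boldsymbol\phi_r,\qquad \mathbf E=\sum_{r\in R}\nu_r\boldsymbol\phi_r\boldsymbol\phi_r^\top.$$

As a quadratic form in $\mathbf g_S$, the sum $\sum_rp_ra_r^2$ has trace at most $4s$. So fewer than $s$ of its eigenvalues exceed $4$. We require $\mathbf g$ to be orthogonal to the corresponding eigenvectors, which gives

$$\sum_rp_ra_r^2\le4\|\mathbf g\|_2^2.\tag{5}$$

By (2), fewer than $s$ eigenvalues of $\mathbf E$ exceed $1/2$. Let $L$ be the span of the remaining eigenvectors of $\mathbf E$. We also require $\mathbf b\in L$. The vectors $\mathbf g$ that meet both requirements form a space of dimension at least $2s+2$.

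*Repairing the tight rows.* For such a $\mathbf g$, let $\mathbf u\in L$ be the solution of $(\mathbf I-\mathbf E)\mathbf u=\mathbf b$. Set

$$z_r=0\quad(r\in R),\qquad z_r=a_r+\boldsymbol\phi_r^\top\mathbf u\quad(r\notin R).$$

Then $\sum_r\nu_r(z_r-a_r)\boldsymbol\phi_r=-\mathbf b+(\mathbf I-\mathbf E)\mathbf u=\mathbf 0$, so $\mathbf z-\mathbf a\in V$. Therefore $\mathbf z=\mathbf A\mathbf y$ for a vector $\mathbf y$ with $\mathbf y_S=\mathbf g_S$. Since $\mathbf A$ is injective, $\mathbf y$ depends linearly on $\mathbf g$.

To bound the cost of the repair, use Cauchy–Schwarz and $\mathbf b\in L$:

$$\|\mathbf b\|_2^4=\Big(\sum_{r\in R}\nu_ra_r\,\boldsymbol\phi_r^\top\mathbf b\Big)^2\le\ \mathbf b^\top\mathbf E\mathbf b\sum_{r\in R}\nu_ra_r^2\ \le\ \frac{\|\mathbf b\|_2^2}{2}\sum_{r\in R}\nu_ra_r^2.$$

The eigenvalues of $\mathbf I-\mathbf E$ on $L$ are at least $1/2$, so

$$\sum_{r\notin R}\nu_r(\boldsymbol\phi_r^\top\mathbf u)^2=\mathbf u^\top(\mathbf I-\mathbf E)\mathbf u\ \le\ 2\|\mathbf b\|_2^2\ \le\ \sum_{r\in R}\nu_ra_r^2.$$

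Multiplying by $\theta$ and using (3) gives $\sum_{r\notin R}p_r(\boldsymbol\phi_r^\top\mathbf u)^2\le\sum_{r\in R}p_ra_r^2$. Together with (5), this yields

$$\sum_rp_r[\mathbf A\mathbf y]_r^2\ \le\ 2\sum_{r\notin R}p_ra_r^2+2\sum_{r\in R}p_ra_r^2\ \le\ 8\,\|\mathbf y_S\|_2^2.\tag{6}$$

Finally, $\mathbf y_T=\mathbf 0$ and $\sum_jy_j=0$ impose at most $2s$ further linear conditions on $\mathbf g$. Some $\mathbf g\ne\mathbf 0$ satisfies them. Its $\mathbf y$ is free and has $\mathbf y_S\neq\mathbf 0$, so (6) contradicts (4). ■

The case $k=0$, $\mathbf w=\mathbf 1$ is a fractional form of Spencer's theorem at every scale. For each $\mathbf A\in[-1,1]^{n\times n}$ and $s\le n/4$, some $\mathbf x\in[-1,1]^n$ has $s$ coordinates equal to $-1$ and satisfies $\|\mathbf A\mathbf x\|_\infty\le15\sqrt s$.

**Theorem 3** *Let $\mathbf U$ have $n$ columns and at most $n+k$ rows, where $k\ge0$, and let $1\le s\le n/8$. For every weight vector $\mathbf w$ there is a weight vector $\mathbf w'$ with at least $s$ zero entries such that*

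$$\|\mathbf U\mathbf w-\mathbf U\mathbf w'\|_\infty\ \le\ \frac{18}{n}\sqrt{s\ln(16+4k/s)}.$$

*For $k=0$ the right side is at most $30\sqrt s/n$.*

**Proof** The $4s$ smallest weights are at most $1/(n-4s)\le2/n$. Apply Lemma 2 to $\mathbf U$ and $\frac n2\mathbf w$, and put $\mathbf w'=\mathbf w+\frac2n\mathbf x$. ■

Iterating gives one ordering of the hypotheses that is good for all $t$ at once. Repeating a column does not change the gap, so we may assume that there are at least $n$ columns.

**Theorem 4** *There is an absolute constant $C$ with the following property. If $\mathbf U$ has $n$ rows, its columns can be ordered so that for every $1\le t\le n$ the sub-matrix $\mathbf U_t$ of the first $t$ columns satisfies*

$$\mathrm{val}(\mathbf U)-\mathrm{val}(\mathbf U_t)\ \le\ C\sqrt{\frac{\ln(n/t)}{t}}.$$

*If $\mathbf U$ has $n-1$ rows, the same statement holds for $\mathrm{val}_D$.*

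**Proof** In both cases some optimal $\mathbf w$ uses at most $n$ columns. With $n-1$ rows this is Carathéodory's theorem. With $n$ rows, an optimal $\mathbf U\mathbf w$ cannot be interior to the convex hull of the columns. It thus lies in a face of dimension at most $n-1$, and Carathéodory's theorem applies there. This settles $t=n$.

Start from these $m_0=n$ columns. While $m_i\ge8$, apply Theorem 3 to the current $m_i$ columns with

$$k_i=n-m_i,\qquad s_i=\min\{k_i+1,\lfloor m_i/8\rfloor\},$$

and delete $s_i$ columns of weight zero, leaving $m_{i+1}=m_i-s_i$. Let $e_i$ be the largest change of a margin in step $i$. List the surviving columns first, then the deleted ones in reverse order, then all others. If $m_{i+1}\le t<m_i$, the first $t$ columns lose at most $e_0+\dots+e_i$ in value.

The steps fall into two consecutive phases. In the first, $s_i=k_i+1=2^i$ and $m_i\ge8n/9$, so $e_i=O(2^{i/2}/n)$. If $t$ belongs to step $i$ of this phase, then $n-t\ge2^i$, and the loss is $O(\sqrt{n-t}/n)$. This suffices because $\ln(n/t)\ge(n-t)/n$.

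In the second phase, $m_i/16\le s_i=\lfloor m_i/8\rfloor\le k_i$. Hence

$$m_i\le\tfrac{16}{17}n,\qquad m_{i+1}\le\tfrac{15}{16}m_i,\qquad e_i=O\Big(\sqrt{\ln(64n/m_i)/m_i}\Big).$$

If $t$ belongs to this phase, a geometric sum bounds the loss by $O(1/\sqrt n)+O(\sqrt{\ln(64n/t)/t})$. This suffices because $t\le16n/17$.

Any remaining $t$ has $t\le6$ and $t<n$. There $\ln(n/t)/t$ is bounded below by a positive constant, and the loss is at most $2$. ■

Theorem 4 asserts that good columns exist. It does not say that a given weak learner will supply them.

**Corollary 5** *(a) Let $n$ be the order of a Hadamard matrix and let $n/2\le t\le n$. Every $\mathbf U$ with $n-1$ rows satisfies $\mathrm{gap}^D_t(\mathbf U)\le\sqrt2\,C\,\mathrm{gap}^D_t(\hat{\mathbf H})$. Moreover $\mathrm{gap}^D_t(\hat{\mathbf H})=\Theta(\sqrt{n-t}/n)$ for every Hadamard matrix.*

*(b) For all $n\ge2$ and $\log_2n\le t\le n$, the largest $\mathrm{gap}^D_t$ of a matrix with $n-1$ rows is $\Theta(\sqrt{\ln(n/t)/t})$.*

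**Proof** Part (a) follows from Theorem 4, the bound (1), and $\ln(n/t)\le(n-t)/t$.

For (b) only the lower bound remains. Grønlund et al. (2019) give an absolute constant $a\in(0,1)$ and, for $\log_2n\le t\le a(n-1)$, a sign matrix $\mathbf U$ with $n-1$ rows and $\mathrm{gap}_t(\mathbf U)=\Omega(\sqrt{\ln(n/t)/t})$. Let $\mathbf w^*$ be optimal for $\mathbf U$. Then $\frac12(\mathbf U-\mathbf U\mathbf w^*\mathbf 1^\top)$ has doubled value zero and doubled gap at least $\frac12\mathrm{gap}_t(\mathbf U)$.

For $t>a(n-1)$, use the Hartley matrix, with entries $\cos(2\pi ij/n)+\sin(2\pi ij/n)$ for $0\le i,j<n$. Its columns are orthogonal with squared norm $n$, and its first row is all ones. Remove that row and divide by $\sqrt2$. The resulting game matrix satisfies (1) up to a factor $\sqrt2$, which is enough in this range. ■

## 3. Lower bounds with extra rows

Matrices of low rank can approximate the identity entry by entry (see Alon, 2009). We build such an approximation from the sketching matrices of Charikar, Chen and Farach-Colton (2002), and use it to show that the dependence on $k$ in Theorem 3 is needed. The first $n$ rows of our game force every deleted column to be visible in a short sketch of the weights. The extra rows test that sketch.

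We use one fact about random polytopes (Giannopoulos and Hartzoulaki, 2002; Litvak, Pajor, Rudelson and Tomczak-Jaegermann, 2005). There are absolute constants $c_0\in(0,1)$ and $C_0>1$ such that, for $C_0q\le N\le2^q$, some $N$ vectors of $\{\pm1\}^q$ and their negatives have a convex hull containing

$$c_0\big\{\mathbf v\in\mathbb R^q:\ \|\mathbf v\|_\infty\le1,\ \|\mathbf v\|_2\le\sqrt{\ln(N/q)}\big\}.$$

**Theorem 6** *There is an absolute constant $c>0$ such that for all $1\le s\le n/8$ and $k\ge0$, some $\mathbf U$ with $n$ columns and at most $n+k$ rows has both $\mathrm{gap}_{n-s}(\mathbf U)$ and $\mathrm{gap}^D_{n-s}(\mathbf U)$ at least*

$$\frac cn\,\min\bigg\{s,\ \sqrt{s\ln\Big(1+\frac{k}{s\ln n}\Big)}\bigg\}.$$

**Proof** Fix an integer $\lambda$ with $1\le\lambda\le\sqrt s$, and put

$$q=\lambda^4,\qquad D=\lambda\sqrt s,\qquad \ell=\lceil16\lambda^2s\ln n\rceil,\qquad f(\mathbf v)=\|\mathbf v\|_\infty+\|\mathbf v\|_2/\lambda.$$

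Apply the quoted fact with $N=\lceil C_0qe^{\lambda^2}\rceil$, or take the whole cube if this exceeds $2^q$. We obtain a symmetric set $\mathcal A\subseteq\{\pm1\}^q$ of size $e^{O(\lambda^2)}$ whose convex hull contains every $\mathbf v$ with $f(\mathbf v)\le c_0$.

*The sketch.* Let $\mathbf B_1,\dots,\mathbf B_\ell$ be $q\times n$ matrices whose columns are independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_q\}$. The matrix $\boldsymbol\Gamma=\frac1\ell\sum_i\mathbf B_i^\top\mathbf B_i$ has unit diagonal. We claim that with positive probability

$$|\Gamma_{jj'}|\le\frac1D\ \text{ for all } j\ne j',\qquad \frac1\ell\sum_if(\mathbf B_i\mathbf 1_S)\le\frac{5s}{D}\ \text{ for all } S \text{ with } |S|=s.\tag{7}$$

By Hoeffding's inequality, the first condition fails with probability at most $n^2e^{-\ell/(2D^2)}\le n^{-6}$.

For the second, fix $S$ and let $\mathbf v=\mathbf B_1\mathbf 1_S$. Each coordinate has $\mathbb E\,v_b^2=s/q$ and $\mathbb E(v_b^4-v_b^2)=3s(s-1)/q^2$. Every integer $v$ satisfies $(|v|-1)_+^4\le v^4-v^2$. Hence

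$$\mathbb E f(\mathbf v)\ \le\ 1+(3s^2/q)^{1/4}+\sqrt s/\lambda\ \le\ 4\sqrt s/\lambda=4s/D.$$

The average in (7) depends on $\ell s$ independent columns, and each affects it by at most $4/\ell$. By McDiarmid's inequality, it exceeds $5s/D$ with probability at most $e^{-\ell/(8\lambda^2)}\le n^{-2s}$. There are at most $n^s$ sets $S$, and $n^{-6}+n^{-s}<1$. This proves the claim, and we fix matrices satisfying (7).

*The rows.* Let $\mathbf A$ consist of the $n$ rows of $D(\mathbf I-\boldsymbol\Gamma)$, followed by the rows $\boldsymbol\alpha^\top\mathbf B_i$ for $\boldsymbol\alpha\in\mathcal A$ and $i\le\ell$. Its entries lie in $[-1,1]$. It has at most $n+e^{C_1\lambda^2}s\ln n$ rows, for an absolute constant $C_1\ge1$.

Suppose that $\mathbf x$ equals $-1$ on a set $S$ of size $s$, and let $\delta=-\min_r[\mathbf A\mathbf x]_r$. Summing the rows of the first block indexed by $S$ gives

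$$-\mathbf 1_S^\top\boldsymbol\Gamma\mathbf x\ \ge\ s-\delta s/D.$$

The second block gives $|\mathbf v^\top\mathbf B_i\mathbf x|\le\delta f(\mathbf v)/c_0$ for all $\mathbf v$ and $i$. Take $\mathbf v=\mathbf B_i\mathbf 1_S$, average over $i$, and use (7):

$$-\mathbf 1_S^\top\boldsymbol\Gamma\mathbf x\ \le\ \frac{5\,\delta s}{c_0D}.$$

The two inequalities imply $\delta\ge D/(1+5/c_0)$.

*The game.* Put $\mathbf U=\frac12\mathbf A(\mathbf I-\frac1n\mathbf 1\mathbf 1^\top)$. Its entries lie in $[-1,1]$ and $\mathbf U\mathbf 1=\mathbf 0$, so $\mathrm{val}(\mathbf U)\ge\mathrm{val}_D(\mathbf U)=0$. If a weight vector $\mathbf w$ has $s$ zeros, then $\mathbf x=n\mathbf w-\mathbf 1$ has $s$ entries equal to $-1$, and $\mathbf U\mathbf w=\mathbf A\mathbf x/(2n)$. Both gaps are therefore $\Omega(\lambda\sqrt s/n)$.

*The parameters.* Let $\rho=k/(s\ln n)$. If $\rho\ge e^{C_1}$, take $\lambda=\big\lfloor\sqrt{\min\{s,(\ln\rho)/C_1\}}\big\rfloor$.

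If $\rho<e^{C_1}$, it suffices to obtain a gap of order $\sqrt{k/\ln n}\,/\,n$, because $s\ln(1+\rho)\le k/\ln n$. Let $s'=\lfloor k/(e^{C_1}\ln n)\rfloor\le s$. If $s'\ge1$, run the construction with $\lambda=1$ and $s'$ in place of $s$. If $s'=0$, take $\mathbf A=\mathbf I$, for which both gaps are at least $1/(2n)$. ■

**Corollary 7** *Let $1\le s\le n/8$ and $k\ge s\ln^2n$. Over all $(n+k)\times n$ game matrices, the largest $\mathrm{gap}_{n-s}$ and the largest $\mathrm{gap}^D_{n-s}$ are both*

$$\Theta\Big(\tfrac1n\min\big\{s,\sqrt{s\ln(k/s)}\big\}\Big).$$

**Proof** Deleting the $s$ lightest columns and renormalizing changes each margin by at most $2s/n$. Together with Theorem 3 this gives the upper bound. The lower bound follows from Theorem 6, since $k/(s\ln n)\ge\sqrt{k/s}$ and rows may be repeated. ■

For example, let $s=\lceil\ln n\rceil$. A square matrix loses only $O(\sqrt s/n)$. With $n^{0.01}$ extra rows, the worst case is of order $s/n$, so simple deletion is already optimal up to a constant.

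Two cases remain open. For $s\ll k<s\ln^2n$, our bounds need not match. Also, for the undoubled game with $n$ rows, we have not shown that Theorem 4 is tight when $t$ is close to $n$. For $2\le s\le n/8$, apply Theorem 6 with $n-\lfloor s/2\rfloor$ columns, $\lfloor s/2\rfloor$ extra rows and $\lceil s/2\rceil$ deletions. With Theorem 4, this places the largest $\mathrm{gap}_{n-s}$ between $\Omega(\sqrt{s/\ln n}\,/\,n)$ and $O(\sqrt s/n)$. We expect that the undoubled game is the easier one.

**Conjecture** *If $\mathbf U$ has $n$ rows and $s\le\sqrt n$, then $\mathrm{gap}_{n-s}(\mathbf U)=O\big((1+\sqrt{s/\ln n})/n\big)$.*
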